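\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\e}{\varepsilon}
\newcommand{\w}{\omega}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title{Smoothness of reachability-preserving maps between compact
control structures satisfying a rank condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A homeomorphism between the event spaces of two control systems which
preserves reachability in both directions is shown to be a smooth
diffeomorphism, provided that in both systems the admissible velocities
form a bundle of compact submanifolds, without boundary and of positive
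dimension, satisfying a Lie rank condition. These submanifolds may have
any codimension, no convexity is assumed, and the map need not preserve
time. The same holds for finite families of two or more pointwise
distinct vector fields, if the vertices of every facet of the velocity
polytope are bracket generating. When, in addition, all admissible
velocities are extreme points of their convex hull, normal, abnormal
and strictly abnormal extremals are topological invariants of the value
function.

\medskip\noindent
{\bf AMS classification:} 49K15, 93B03, 93B17, 53C17.
\end{abstract}

\section{Introduction and preliminary notions}

The starting point of this paper is the coordinate-free treatment of the
Maximum Principle by B. Langerock \cite{Lang}. There a control system is
a bundle of admissible velocities over an event space $M$, which
comprises time and state. The necessary conditions of L.S. Pontryagin
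et al.\ \cite{Pont} are extracted from one object, the order relation
``$n$ can be reached from $m$'', by means of variations which rely on
the differentiable structure of $M$. Our purpose is to show that, for a
large class of systems, this differentiable structure is itself encoded
in the order.

Consider systems of one of the following two kinds.
\begin{enumerate}
\item[(a)] The admissible velocities form a bundle of compact
submanifolds of positive dimension, and the natural distribution on
this bundle is bracket generating (Proposition \ref{rank}). For an
analytic system with a connected manifold of controls, this is the
ordinary Lie rank condition on $M$.
\item[(b)] The admissible velocities are the values of $N\ge2$ pointwise
distinct vector fields, and at each point the vertices of every facet
of their convex hull are bracket generating (Proposition \ref{finite}).
\end{enumerate}
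We prove that {\em a homeomorphism between two such systems which
preserves the order in both directions is a smooth diffeomorphism,
carrying the convex cone of admissible directions of one system onto
that of the other}. Both cases are instances of Theorem \ref{main},
whose hypotheses involve only the maximized Hamiltonian. If one uses the
order of the convexified systems and this order is closed, continuity
of the map need not be assumed (Proposition \ref{bijection}).

The models for such a statement come from relativity. Order isomorphisms
of Minkowski space of dimension at least three are affine, by the
theorem of A.D. Alexandrov and E.C. Zeeman \cite{Alex,Zee}; for other
constant cones see \cite{Alex,Roth}. For Lorentzian manifolds satisfying
a causality condition, the causal order determines the differentiable
and conformal structures, by the work of S.W. Hawking, A.R. King and
P.J. McCarthy \cite{HKM} and of D.B. Malament \cite{Mal}. Isometries
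give rise to order isomorphisms which preserve time. Their smoothness
was proved in \cite{MS} for Riemannian manifolds, in \cite{CL} for
equiregular sub-Riemannian manifolds, and recently in \cite{Iso} without
equiregularity. In control theory, L. Baratchart and J.-B. Pomet
\cite{BP} showed that topological linearizability implies smooth
linearizability at generic points.

The Lorentzian argument rests on the fact that the order singles out the
null geodesics, and that these solve a smooth differential equation. For
the systems above, the cone of directions may have empty interior,
varying dimension and flat faces. The boundary of a reachable set may
contain singular and chattering trajectories, and we have no a priori
description of the image of an extremal. Our argument does not need one.
We take a pair of nearby points whose distance is strongly contracted by
the map. One point is moved along a slightly broken extremal, while the
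image of the other copies the control of the image of the first. This
reproduces the contraction at {\em every} point of an open set, and
always in the same coordinate. Adding up these increments gives a
Lipschitz bound (Section \ref{seclip}). The adjoint equation of the
Maximum Principle then becomes a subelliptic system for the differential
of the map (Section \ref{secreg}).

We consider compact control fibres only. The rank conditions are
sufficient but not necessary: they exclude constant polyhedral cones,
and also control-affine systems with a single input. For the latter,
accessibility alone does not imply the conclusion (Remark
\ref{examples}).

Let us fix some terminology. Manifolds are second countable and have no
boundary, and smooth means $C^\infty$. A family of vector fields defined
near $m$ is {\em bracket generating at $m$} if the values at $m$ of the
fields and of their iterated Lie brackets span the tangent space. If
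$Y_i$ has flow $\phi^i$, the {\em composite flow} of $Y_1,\ldots,Y_k$ is
\[
\Phi_T=\phi^k_{t_k}\circ\cdots\circ\phi^1_{t_1},\qquad
T=(t_1,\ldots,t_k).
\]
When all $t_i\ge0$, the point $\Phi_T(x)$ is the endpoint of a
concatenation of integral curves, of duration $t_1+\cdots+t_k$. On
$\R^d$ we use the norm $|x|=\max_l|x^l|$, and on covectors the dual
norm. We put $Q_R=\{|x|\le R\}$ and call $x+Q_R$ a cube of radius $R$.

\section{Control structures and their order relation}

We use the framework of \cite{Lang}, but only require the time function
to be a submersion, so that a structure can be restricted to open
subsets. The jet bundle $J^1\tau$ is identified with
$\{v\in TM\mid\langle d\tau,v\rangle=1\}$.

\begin{defn}
A {\rm compact control structure} $(\tau,\nu,\rho)$ consists of a
submersion $\tau:M\to\R$, a fibre bundle $\nu:U\to M$ with compact
fibres $U_m$, and a smooth map $\rho:U\to J^1\tau$ fibred over the
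identity of $M$. It is called {\rm embedded} if $\rho$ restricts to an
embedding of each fibre.
\end{defn}

Finite fibres are allowed. We write $d=\dim M$, we denote by
$F_m\subset T_mM$ the convex hull of $\rho(U_m)$, and by $C_m$ the cone
$\{tv\mid t\ge0,\ v\in F_m\}$. The vector fields $\rho\circ\sigma$,
where $\sigma$ is a local section of $\nu$, form a family $\cD$.

A {\em control} is a piecewise smooth section $u:[a,b]\to U$ of
$\tau\circ\nu$, with finitely many jumps, such that $c=\nu\circ u$ is
continuous and $\dot c=\rho\circ u$. One calls $c$ a {\em controlled
section} and writes $c(a)\to c(b)$. More generally, a {\em trajectory}
is a Lipschitz section $c:[a,b]\to M$ of $\tau$ with
$\dot c(t)\in F_{c(t)}$ almost everywhere, and we then write
$c(a)\preceq c(b)$. The case $a=b$ is included, so that both relations
are partial orders.

Three classical facts will be used (see \cite{AC}). They are the closure
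theorem, the relaxation theorem, and a consequence of Filippov's
selection lemma.
\begin{enumerate}
\item[(T1)] A uniform limit of trajectories is a trajectory.
\item[(T2)] Every trajectory is a uniform limit of controlled sections
with the same initial point.
\item[(T3)] Let $B$ be a convex coordinate domain over which $U$ is
trivial, and suppose that the vector fields $\rho(\cdot,u)$ have
Lipschitz constant $\ell$ on $B$. Every trajectory $c:[a,b]\to B$ solves
an equation
\[
\dot y=X_t(y),\qquad
X_t=\sum_{i=0}^d\lambda_i(t)\,\rho(\cdot,u_i(t)),
\]
with $u_i,\lambda_i$ measurable, $\lambda_i\ge0$ and $\sum\lambda_i=1$.
\end{enumerate}
Every solution of this equation becomes a trajectory after a translation
of its parameter. We call these solutions the {\em copies} of $c$. By
Gronwall's lemma, a copy starting within distance $\delta$ of $c(a)$
stays within $e^{\ell(t-a)}\delta$ of $c(t)$ as long as it remains in
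$B$.

From now on a second compact control structure is given, and the objects
attached to it carry a prime.

\begin{defn}
An {\rm order isomorphism} is a homeomorphism $h:M\to M'$ such that
$m\preceq n$ if and only if $h(m)\preceq h(n)$.
\end{defn}

No relation between $\tau'\circ h$ and $\tau$ is required. The next
lemma shows that the definition includes the maps preserving the
relation $\to$ of \cite{Lang}.

\begin{lem}\label{traj}
Let $h:M\to M'$ be a homeomorphism which preserves $\to$ in both
directions, or $\preceq$ in both directions. Then $h$ and $h^{-1}$ map
trajectories to trajectories, up to increasing reparameterization. In
particular, $h$ is an order isomorphism.
\end{lem}

\begin{proof}
Let $c$ be a controlled section in the first case, and a trajectory in
the second. For $t_1<t_2$ the points $h(c(t_1))\preceq h(c(t_2))$ are
distinct. Hence $\tau'\circ h\circ c$ is strictly increasing, and
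$h\circ c$ can be reparameterized as a continuous section
$c':[a',b']\to M'$. Join the consecutive points of a subdivision of $c'$
by trajectories. Speeds are bounded near the compact image of $c'$, so
the resulting trajectories converge uniformly to $c'$ as the mesh tends
to zero. By (T1), $c'$ is a trajectory.

In the first case it remains to treat an arbitrary trajectory $c$.
Approximate it as in (T2) by controlled sections $c_j$. The curves
$h\circ c_j$ converge uniformly to $h\circ c$, and they have a common
Lipschitz constant with respect to $\tau'$. Since $h\circ c$ is
injective, $\tau'\circ h\circ c$ is again strictly increasing. The
sections $c_j'$ converge uniformly to $c'$ on compact subintervals of
$[a',b'[$, and (T1) applies. The same arguments hold for $h^{-1}$.
\end{proof}

\section{Fields of abnormal extremals}

The maximized Hamiltonian and its zero set are
\[
H(p)=\max_{v\in F_m}\langle p,v\rangle\quad(p\in T_m^*M),\qquad
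Z_m=\{p\in T^*_mM\mid H(p)=0\}.
\]
Since $H(p+s\,d\tau)=H(p)+s$, the set $Z_m$ is a graph over any
complement of $d\tau$, and it is the boundary of the dual cone
$\{H\le0\}$ of $C_m$.

A covector $p$ is called {\em regular} if $H$ is smooth on a
neighborhood of $p$ in $T^*M$. The fibre derivative $\partial_pH$ is
then the only point of $F_m$ at which the maximum is attained.

\begin{defn}
An {\rm extremal function} is a smooth function $\psi$ on an open subset
of $M$ such that $d\psi$ is everywhere regular and $H\circ d\psi=0$. Its
{\rm field} is the vector field $Y_\psi=\partial_pH\circ d\psi$.
\end{defn}

The integral curves of $Y_\psi$ are trajectories, and
\begin{equation}\label{calib}
\begin{array}{l}
\psi\mbox{ is non-increasing along every trajectory in its domain,}\\
\psi\mbox{ is constant along the integral curves of }Y_\psi.
\end{array}
\end{equation}
For an embedded structure these curves are abnormal extremals in the
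sense of \cite{Lang}, with multiplier $d\psi$.

By the method of characteristics, every regular $p\in Z_m$ is the
differential at $m$ of an extremal function. Moreover, an extremal
function $\psi$ can be deformed by adding a small linear function to its
Cauchy data on $\{\tau=\tau(m)\}$. This gives a smooth family $\psi_a$
of extremal functions near $m$, with $a\in\R^{d-1}$ small and
$\psi_0=\psi$, such that $a\mapsto d\psi_a(m)$ parameterizes a
neighborhood of $d\psi(m)$ in $Z_m$.

\begin{defn}
A covector $p\in Z_m$ is {\rm generating} if, for every neighborhood $O$
of $p$ in $Z_m$, the fields of the extremal functions with
$d\psi(m)\in O$ are bracket generating at $m$. We consider the following
conditions on a compact control structure:
\begin{enumerate}
\item[\rm(G)] for every $m$, the generating covectors span $T_m^*M$;
\item[\rm(R)] for every $m$, the regular covectors are dense in $Z_m$.
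\end{enumerate}
\end{defn}

A generating covector need not itself be regular. We now verify (G) and
(R) for the systems of the introduction.

\begin{lem}\label{dense}
An embedded structure satisfies {\rm(R)}. More precisely, for a dense
set of $p\in Z_m$ the function $\langle p,\rho(\cdot)\rangle$ on $U_m$
has a unique and nondegenerate maximum, and such $p$ are regular.
\end{lem}

\begin{proof}
By Sard's theorem, almost every $p\in T_m^*M$ restricts to a Morse
function on the submanifold $\rho(U_m)$. The convex function
$H|_{T_m^*M}$ is differentiable at almost every $p$, and there the
maximum point is unique. Both properties are unchanged by adding
multiples of $d\tau$, which gives the density in $Z_m$. By the implicit
function theorem and the compactness of the fibres, the maximum point
$u(q)\in U$ remains unique and depends smoothly on $q$, for $q$ near $p$
in $T^*M$. Hence $H(q)=\langle q,\rho(u(q))\rangle$ is smooth near $p$.
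\end{proof}

The control lift of \cite{Lang} is a lift over the bundle map
$\Lambda:J^1\nu\to TU$, $\Lambda(j^1_m\sigma)=T_m\sigma(\rho(\sigma(m)))$.
The image of $\Lambda$ spans the distribution $E$ on $U$ given by
\[
E_u=\{\xi\in T_uU\mid T\nu(\xi)\in\R\,\rho(u)\}.
\]

\begin{prop}\label{rank}
An embedded structure with fibres of positive dimension, for which $E$
is everywhere bracket generating, satisfies {\rm(G)} and {\rm(R)}.
\end{prop}

\begin{proof}
Let $p\in Z_m$ be as in Lemma \ref{dense}, and let $\psi_a$ be a family
as above with $d\psi_0(m)=p$. Differentiating the identity
$\langle q,\partial_u\rho(u(q))\rangle=0$ in the fibre $T_m^*M$ gives
\[
\langle p,\partial_u^2\rho\rangle\,du=-\langle dq,\partial_u\rho\rangle .
\]
The Hessian on the left is invertible and $\partial_u\rho$ is injective.
Hence $q\mapsto u(q)$ is a submersion into $U_m$ at $p$. So is its
restriction to $Z_m$, because $u(q+s\,d\tau)=u(q)$. After restricting
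$a$ to a suitable subspace, the map $(x,a)\mapsto u(d\psi_a(x))$ is
therefore a local chart of $U$. In this chart $E$ is spanned by the
fields $\partial/\partial a^i$ and by $Y_a(x)$, where $Y_a=Y_{\psi_a}$.

The Lie algebra generated by these fields is spanned by the
$\partial/\partial a^i$ and by the iterated brackets, at fixed $a$, of
the derivatives $\partial_a^\kappa Y_a$, $|\kappa|\ge0$. By assumption
the latter brackets span $T_mM$ at $a=0$. Suppose that a covector
annihilates $[Y_{a_1},[\ldots,Y_{a_k}]](m)$ for all $k\ge1$ and all
$a_i$ in some neighborhood of $0$. Differentiating with respect to the
$a_i$, we find that it is zero. Thus $p$ is generating.

The generating covectors are consequently dense in $Z_m$. If $Z_m$ were
contained in a hyperplane, $H$ would be linear on $T_m^*M$ and $F_m$
would be a single point, which is excluded.
\end{proof}

\begin{rem}
For an analytic system $\dot x=f(t,x,u)$, with $u$ in a connected
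manifold, the brackets of the fields $\partial_t+f(\cdot,u_i)$ at a
given point are analytic in $(u_1,\ldots,u_k)$. Their values and their
Taylor coefficients span the same space. Hence $E$ is bracket generating
if and only if these fields are.

Another class to which Proposition \ref{rank} applies is
\begin{equation}\label{affine}
\dot x=f_0(t,x)+\sum_{i=1}^ku^if_i(t,x),\qquad u\in P .
\end{equation}
Here the $f_i$ are smooth, $f_1,\ldots,f_k$ are pointwise independent,
and $\partial_t+f_0,f_1,\ldots,f_k$ are bracket generating. The set $P$
is any compact connected analytic submanifold of $\R^k$, $k\ge2$, which
is not contained in an affine hyperplane. Indeed, the derivatives of a
local parameterization of $P$ span $\R^k$ at each point. The case of a
sphere contains the Lorentzian and sub-Riemannian situations, but $P$
may just as well be a torus or a knot.
\end{rem}

\begin{prop}\label{finite}
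Let $U=M\times\{1,\ldots,N\}$ with $N\ge2$, and let $\rho$ be given by
pointwise distinct vector fields $X_1,\ldots,X_N$. Suppose that, for
every $m$ and every facet of the polytope $F_m$, the fields whose values
at $m$ are the vertices of that facet are bracket generating at $m$.
Then {\rm(G)} and {\rm(R)} hold.
\end{prop}

\begin{proof}
The structure is embedded, so (R) holds. Let $p\in Z_m$ vanish on a
facet, and let $X_i(m)$ be a vertex of this facet. Choose $q\in Z_m$
which vanishes at $X_i(m)$ and nowhere else on $F_m$. For $\e>0$ the
covector $p+\e q$ has the same property. Near it we have
$H=\langle\cdot,X_i\rangle$, so it is the differential of an extremal
function with field $X_i$. Hence $p$ is generating.

These covectors $p$ include the annihilator of $F_m$, as well as
functionals defining all facets of the cone $C_m$ in its linear span.
Since $C_m$ contains no line, they span $T_m^*M$.
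\end{proof}

For instance, take for $P$ in (\ref{affine}) the cube $[-1,1]^k$,
$k\ge2$, which defines the same relation $\preceq$ as its set of
vertices. The condition is then that the system remains bracket
generating on $M$ when any one input is frozen at $1$ or at $-1$.

\section{Some properties of composite flows}

We need to reach an open set, of controlled size, along a bounded number
of extremal arcs whose multipliers are almost equal. The next lemma is a
quantitative form of A.J. Krener's accessibility argument \cite{Kre}.
The relation between brackets and Jacobians of finite type which it uses
is also familiar from \cite{CNSW}. From now on we put
\[
\eta=\frac1{128\,d}.
\]

\begin{lem}\label{adapted}
Assume {\rm(G)}. Let $m\in M$, and choose coordinates centered at $m$
such that $dx^1,\ldots,dx^d$ are generating at $m$. Then there are
constants $R_0,c\in\,]0,1]$ and $s\ge1$, and extremal functions
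$\psi^l_i$ $(1\le i,l\le d)$ near $Q_{2R_0}$, with fields $Y^l_i$, such
that:
\begin{enumerate}
\item $|d\psi^l_i-dx^l|\le\eta$ on $Q_{2R_0}$;
\item for every $l$, every $x\in Q_{R_0}$ and every $r\in\,]0,R_0]$,
there is a cube $W$ of radius $cr^s$ each point of which is reached from
$x$ by a concatenation of integral curves of $Y^l_1,\ldots,Y^l_d$, in
this order, which has duration at most $r$ and stays in $x+Q_r$.
\end{enumerate}
The covectors $d\psi^l_i(m)$ can be taken in any prescribed dense subset
of $Z_m$, and $R_0$ may be decreased at will.
\end{lem}

\begin{proof}
It suffices to treat one value of $l$. Choose finitely many extremal
functions with $|d\psi(0)-dx^l|<\eta$ whose fields form a family
$\mathcal Y$ which is bracket generating at $0$. Both properties persist
under small deformations $\psi_a$, so the differentials at $0$ can be
put in the prescribed dense set.

We select $Y_1,\ldots,Y_d\in\mathcal Y$ inductively. Let $K_j$ be the
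field of fractions of $\R[[t_1,\ldots,t_j]]$, and let $\Psi$ be the
Taylor series of $\phi^j_{t_j}\circ\cdots\circ\phi^1_{t_1}(0)$. Suppose
that $0\le j<d$ and that $\partial_1\Psi,\ldots,\partial_j\Psi$ are
independent over $K_j$.

We claim that, for some $Y\in\mathcal Y$, the series $Y\circ\Psi$ is not
in their span. Otherwise each $Y\circ\Psi$ equals $\xi\Psi$ for a
derivation $\xi=\sum\xi^i\partial_i$ with $\xi^i\in K_j$. This property
passes to brackets, because $Y\circ\Psi=\xi\Psi$ and
$\tilde Y\circ\Psi=\tilde\xi\Psi$ imply
$[Y,\tilde Y]\circ\Psi=[\xi,\tilde\xi]\Psi$. Now $d$ of the brackets are
independent at $0$, so their composites with $\Psi$ are independent over
$K_j$. This contradicts $j<d$, and proves the claim. Take such a field
for $Y_{j+1}$. The Jacobian matrix of the new series has a minor of
order $j+1$ which is nonzero already for $t_{j+1}=0$, and the induction
continues.

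Let $\Phi$ be the composite flow of $Y_1,\ldots,Y_d$, and put
$J(x,T)=\det\partial_T\Phi_T(x)$. Some derivative of $J$ with respect to
$T$, say of order $k$, is nonzero at $(0,0)$. It is bounded away from
zero at $(x,0)$ for small $x$. Taylor's formula and the equivalence of
norms on polynomials of degree at most $k$ give
\[
\max_{T\in[r,2r]^d}|J(x,T)|\ge c_1r^k
\]
for all small $x$ and $r$, with a constant $c_1>0$. At a maximum point
$T_0$, the inverse of $\partial_T\Phi_T(x)$ has norm $O(r^{-k})$, while
the second derivatives of $\Phi$ are bounded. By the inverse function
theorem, for small $r$ the image of the cube $T_0+Q_{r^{k+1}}$ contains
a cube of radius $c_2r^{2k+1}$. Since
$T_0+Q_{r^{k+1}}\subset[0,3r]^d$, the corresponding concatenations have
duration and length $O(r)$. Replacing $r$ by a small fixed multiple of
it gives the second statement.
\end{proof}

The data of this lemma will be called an {\em adapted system at $m$}.
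Before using them, we show that continuity can often be dropped from the
definition of an order isomorphism.

\begin{prop}\label{bijection}
Suppose that both structures satisfy {\rm(G)}, and that the relations
$\preceq$ are closed in $M\times M$ and in $M'\times M'$. Then every
bijection $h:M\to M'$ which preserves $\preceq$ in both directions is a
homeomorphism.
\end{prop}

\begin{proof}
Every point $x$ of either space is the limit of sequences $a_j$, $b_j$
such that each set $I_j=\{z\mid a_j\preceq z\preceq b_j\}$ is a
neighborhood of $x$. Indeed, in the preceding proof $J(x,T)$ is nonzero
for arbitrarily small $T$ with positive entries, and likewise with
negative entries. For such $T$, the implicit function theorem shows that
every $z$ near $x$ satisfies $\Phi_S(z)=\Phi_T(x)$ for some $S$ near
$T$.

Let $x\in M$ and $\theta=\tau'\circ h$. We claim that
$\theta(a_j)\to\theta(x)$. If not, there is a small $\e>0$ such that,
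along a subsequence, a trajectory from $h(a_j)$ to $h(x)$ contains a
point $y_j$ with $\tau'(y_j)=\theta(x)-\e$. For small $\e$ these points
lie in a compact set, and we may assume that $y_j\to y$. Choose $w\in M'$
with $\tau'(w)<\theta(x)$ such that all points near $y$ precede $w$.
Then $a_j\preceq h^{-1}(w)$ for large $j$, and $x\preceq h^{-1}(w)$ by
closedness. This gives $\theta(x)\le\tau'(w)$, a contradiction. In the
same way $\theta(b_j)\to\theta(x)$.

For $z\in I_j$, both $h(z)$ and $h(x)$ are reached from $h(a_j)$ in time
at most $\theta(b_j)-\theta(a_j)$. As speeds are bounded near $h(x)$,
the sets $h(I_j)$ shrink to $h(x)$. Thus $h$ is continuous, and so is
$h^{-1}$ by symmetry.
\end{proof}

By (T1) and Ascoli's theorem, $\preceq$ is closed whenever $\tau$ is
proper, for example.

\section{The Lipschitz estimate}\label{seclip}

The following theorem is the central step. It imposes no rank condition
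on the second structure.

\begin{thm}\label{lipschitz}
Let $h:M\to M'$ be an order isomorphism between compact control
structures. If the structure on $M$ satisfies {\rm(G)}, then $h^{-1}$ is
locally Lipschitz.
\end{thm}

\begin{proof}
Fix $m\in M$. Choose a coordinate domain $B'$ around $h(m)$ as in (T3),
so small that $e^{\ell t}\le2$ whenever $t$ is a difference of two
values of $\tau'$ on $B'$. Take an adapted system at $m$ with
$h(Q_{2R_0})\subset B'$. Let $\delta_*>0$ be such that the closed
$\delta_*$-neighborhood of $h(Q_{R_0})$ lies in the interior of
$h(Q_{2R_0})$. For $0<R\le R_0$ and $\delta>0$, put
\[
\w_R(\delta)=\sup\{\,|x-z|\ :\ x\in Q_R,\ z\in Q_{2R_0},\
|h(x)-h(z)|\le\delta\,\}.
\]
This quantity is non-decreasing in $R$ and in $\delta$, it is at most
$3R_0$, and it tends to zero with $\delta$. We first prove that
\begin{equation}\label{key}
\w_R(\delta)\le\frac1{64}\,\w_{R+2r}(2\delta)
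+\frac{4\delta}{\e}\,\w_{R+2r}(\e)
\end{equation}
whenever $r>0$ and
\begin{equation}\label{cond}
R+2r\le R_0,\qquad 2\delta\le\e\le\delta_*,\qquad
\w_{R+2r}(\e)\le cr^s .
\end{equation}

\medskip\noindent{\em Step 1: transport of a pair.}
Let $x,z$ be a pair occurring in the definition of $\w_R(\delta)$. By
(\ref{cond}) we have $|x-z|\le cr^s\le r$, so both points lie in
$Q_{R+r}$. Interchanging them if necessary, we may assume that
$x^l-z^l=|x-z|$ for some $l$. Let $W\subset Q_{R+2r}$ be the cube which
Lemma \ref{adapted} associates with $l$, $x$ and $r$. We claim that for
{\em every} $y\in W$ there is a point $w(y)\in Q_{2R_0}$ such that
\begin{equation}\label{step}
|h(y)-h(w(y))|\le2\delta,\qquad
y^l-w(y)^l\ge|x-z|-\frac1{64}\,\w_{R+2r}(2\delta).
\end{equation}

Let $\gamma$ be the concatenation from $x$ to $y$ given by the lemma,
and let $x=x_0,x_1,\ldots,x_d=y$ be the endpoints of its arcs. It stays
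in $Q_{R+2r}$. By Lemma \ref{traj}, its image under $h$ is a trajectory.
The copy of this trajectory which starts at $h(z)$ stays within
$2\delta\le\delta_*$ of it, and hence in $h(Q_{2R_0})$. By Lemma
\ref{traj} again, the preimage of the copy is a trajectory in
$Q_{2R_0}$. It passes successively through points
$z=z_0,z_1,\ldots,z_d$ such that $|h(x_i)-h(z_i)|\le2\delta$. In
particular,
\[
|x_i-z_i|\le\w_{R+2r}(2\delta),\qquad i=0,\ldots,d.
\]
From (\ref{calib}) we obtain
\[
\psi^l_i(x_i)-\psi^l_i(z_i)\ge\psi^l_i(x_{i-1})-\psi^l_i(z_{i-1}).
\]
Since $|d\psi^l_i-dx^l|\le\eta$ on the convex set $Q_{2R_0}$, it follows
that
\[
x_i^l-z_i^l\ge x_{i-1}^l-z_{i-1}^l-2\eta\,\w_{R+2r}(2\delta).
\]
Adding these $d$ inequalities, and recalling that $2d\eta=1/64$, we find
(\ref{step}) with $w(y)=z_d$.

\medskip\noindent{\em Step 2: adding up the increments.}
Let $y_0$ be the center of $W$ and let $N$ be the integer part of
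$\e/2\delta$, so that $N\ge\e/4\delta$. Define $y_{j+1}=w(y_j)$ for
$0\le j<N$. This is legitimate: for $j\le N$ we have inductively
$|h(y_j)-h(y_0)|\le2j\delta\le\e$, so that
\[
|y_j-y_0|\le\w_{R+2r}(\e)\le cr^s
\]
and $y_j\in W$. Summing (\ref{step}) along this chain gives
\[
N\Big(|x-z|-\frac1{64}\,\w_{R+2r}(2\delta)\Big)\le y_0^l-y_N^l
\le\w_{R+2r}(\e).
\]
This proves (\ref{key}).

\medskip\noindent{\em Step 3: a first iteration.}
Put $r_j=2^{-j/s}r_0$ and $\e_j=16^{-j}\e_0$. Choose first $r_0>0$ with
$2\sum_jr_j\le R_0/4$, and then $\e_0\in\,]0,\delta_*]$ with
$\w_{R_0}(\e_0)\le cr_0^s$. Let $R_{j+1}=R_j-2r_j$. Suppose that
$\w_{R_j}(\e_j)\le cr_j^s$. Then (\ref{key}) applies with $R=R_{j+1}$,
$r=r_j$, $\e=\e_j$ and $\delta=\e_{j+1}$, and yields
\[
\w_{R_{j+1}}(\e_{j+1})\le\Big(\frac1{64}+\frac14\Big)cr_j^s
\le cr_{j+1}^s.
\]
By induction we conclude that
\begin{equation}\label{holder}
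\w_{R_0/2}(\e_j)\le cr_j^s\qquad\mbox{for all }j\ge0.
\end{equation}

\medskip\noindent{\em Step 4: a second iteration.}
Let $S_0=R_0/4$ and $S_{j+1}=S_j+2r_j$, so that $S_j\le R_0/2$. For all
$j$ and all $\delta>0$ we have
\[
\w_{S_j}(\delta)\le\frac1{64}\,\w_{S_{j+1}}(2\delta)
+\frac{12R_0\,\delta}{\e_j}.
\]
If $2\delta\le\e_j$, this follows from (\ref{key}), which is applicable
by (\ref{holder}). If $2\delta>\e_j$, the last term alone exceeds
$3R_0$. Iterating, and using the bound $\w\le3R_0$ for the remainder, we
arrive at
\[
\w_{R_0/4}(\delta)\le\frac{12R_0\,\delta}{\e_0}
\sum_{j\ge0}\Big(\frac{2\cdot16}{64}\Big)^j=\frac{24R_0}{\e_0}\,\delta .
\]
Hence $h^{-1}$ is Lipschitz on the neighborhood $h(Q_{R_0/4})$ of
$h(m)$.
\end{proof}

\section{Transport of multipliers and gain of regularity}\label{secreg}

Let $h$ be an order isomorphism such that $h$ and $h^{-1}$ are locally
Lipschitz. We work in small coordinate domains, with coordinates $x$ on
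$M$ and $y$ on $M'$. By Rademacher's theorem $h$ is differentiable
almost everywhere. At such a point $x$, the inverse map is
differentiable at $h(x)$, with differential
\[
A(x)=(dh(x))^{-1}.
\]
The matrices $A$ and $A^{-1}$ are locally bounded. For an extremal
function $\psi$, the row vector $\alpha(x)=d\psi(x)A(x)$ is the
differential of $\psi\circ h^{-1}$ at $h(x)$. We show that it obeys the
adjoint equation of the second structure.

\begin{lem}\label{transport}
The derivative $Y_\psi\alpha$, in the sense of distributions, is locally
bounded. If $h$ is a $C^1$ diffeomorphism, then $Th(C_x)=C'_{h(x)}$ for
all $x$, and on the open set where $\alpha$ is a regular covector of
$M'$ we have
\begin{equation}\label{adjoint}
Y_\psi\alpha=-\langle d\tau',A^{-1}Y_\psi\rangle\,
\frac{\partial H'}{\partial y}(h,\alpha).
\end{equation}
\end{lem}

\begin{proof}
Let $\gamma$ be an integral curve of $Y_\psi$ from $x_1$ to $x_2$, and
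assume that $h$ is differentiable at both points. Its image is a
trajectory $c':[t_1,t_2]\to M'$. Let $X_t$ be as in (T3) for $c'$, and
let $P_t$ be its flow from time $t_1$ to time $t$. This map is of class
$C^1$ near $h(x_1)$, and its differential $D_t$ at $h(x_1)$ satisfies
\[
\dot D_t=\frac{\partial X_t}{\partial y}(c'(t))\,D_t,\qquad D_{t_1}=I.
\]
By Lemma \ref{traj} and (\ref{calib}) we have
$\psi\circ h^{-1}\circ P_{t_2}\le\psi\circ h^{-1}$ near $h(x_1)$, with
equality at $h(x_1)$. The differentials of the two sides therefore agree
there:
\begin{equation}\label{parallel}
\alpha(x_2)\,D_{t_2}=\alpha(x_1).
\end{equation}
Since $h$ is Lipschitz, $|\alpha(x_2)-\alpha(x_1)|$ is at most a
constant times the duration of $\gamma$. In a flow box of $Y_\psi$,
Fubini's theorem shows that $h$ is differentiable at almost every point
of almost every integral curve. This proves the first assertion.

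Now let $h$ be a $C^1$ diffeomorphism. The mean velocity of a trajectory
over a short interval starting at $y$ is close to $F'_y$. Applying this
to the images of the integral curves of the fields in $\cD$, we see that
$Th$ maps $\rho(U_x)$, and hence $C_x$, into $C'_{h(x)}$. Equality
follows by symmetry. By duality, $p\mapsto pA(x)$ maps $Z_x$ onto
$Z'_{h(x)}$.

Identity (\ref{parallel}) now holds for all pairs of points of $\gamma$.
Regarded as a function of $t=\tau'$, the covector $\alpha$ thus
satisfies $\dot\alpha=-\alpha\,\partial X_t/\partial y$ almost
everywhere. The function
\[
y\mapsto H'(y,\alpha(t))-\langle\alpha(t),X_t(y)\rangle
\]
is non-negative. For almost every $t$ it vanishes at $y=c'(t)$, because
$\alpha(t)\in Z'_{c'(t)}$ and $\psi\circ h^{-1}$ is constant along $c'$.
Where $\alpha$ is regular, its differential at that point is therefore
zero, and $\dot\alpha=-\partial H'/\partial y$. Returning to the
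parameter of $\gamma$ gives (\ref{adjoint}).
\end{proof}

We next show that these equations improve the regularity of $A$, in the
spirit of L. H\"ormander's subelliptic estimates \cite{Hor}. Let
$\Delta_j$, $j\ge0$, be the Littlewood--Paley operators on $\R^d$, and
let $\|\cdot\|$ be the supremum norm. The Zygmund space $C_*^\beta$
consists of the distributions $V$ with
$\|\Delta_jV\|=O(2^{-j\beta})$. We use the following standard facts
\cite[Ch.~13]{Tay}, \cite[Ch.~2]{BCD}. Bounded functions belong to
$C^0_*$. For $\beta>0$, the space $C^\beta_*$ is contained in $C^k$ for
every integer $0\le k<\beta$, and it is locally stable under composition
with smooth functions. A bounded family of pseudodifferential operators
of class $S^\mu_{1,0}$ maps $C_*^\beta$ uniformly into
$C_*^{\beta-\mu}$.

Given an adapted system, we define a first-order operator on functions
$V$ with values in $\R^d$ by
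\[
\cL V=\big(\,Y_i^l\langle d\psi^l_i,V\rangle\,\big)_{1\le i,l\le d}.
\]

\begin{lem}\label{gain}
Let $\beta\ge0$, and let $V$ be a locally bounded measurable function on
an open subset of $Q_{R_0}$. If $V$ and $\cL V$ are locally of class
$C_*^\beta$, then $V$ is locally of class $C_*^{\beta+1/(2s)}$.
\end{lem}

\begin{proof}
Multiplying by a cut-off function, we may assume that $V$ has compact
support in the interior of $Q_{R_0}$. Extend the coefficients of $\cL$
from $Q_{2R_0}$ to smooth functions with compact support. Put
$\mu=\beta-1/(2s)$ and $V_j=\Delta_jV$. The operators
$2^{j\mu}\Delta_j$ form a bounded family of class $S^\mu_{1,0}$, and so
do their commutators with $\cL$. Since $\mu<\beta$, it follows that
\[
\|\cL V_j\|\le\|\Delta_j\cL V\|+\|[\cL,\Delta_j]V\|=O(2^{-j\mu}).
\]

Fix $l$, $x\in Q_{R_0}$ and $r\le R_0$, and let $W$ be the cube of Lemma
\ref{adapted}. Follow the concatenation from $x$ to a point $y\in W$.
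Along the $i$-th arc, $\langle d\psi^l_i,V_j\rangle$ changes at a rate
of at most $\|\cL V_j\|$, and it differs from the component $V^l_j$ by
at most $\eta\|V_j\|$. Hence
\begin{equation}\label{osc}
|V_j^l(x)-V_j^l(y)|\le\frac1{64}\|V_j\|+r\|\cL V_j\|.
\end{equation}

For $j\ge1$ the spectrum of $V_j^l$ lies in an annulus of size $2^j$. By
Bernstein's inequality, $V^l_j$ is the divergence of a vector field
bounded by a constant times $2^{-j}\|V_j\|$. Its mean over $W$ is
therefore at most $\kappa\,2^{-j}r^{-s}\|V_j\|$ in absolute value, for a
constant $\kappa$. For large $j$ we may take
$r=(4\kappa\,2^{-j})^{1/s}$. Averaging (\ref{osc}) over $y\in W$ then
gives
\[
|V_j(x)|\le\frac12\|V_j\|+O(2^{-j(\mu+1/s)}),
\]
uniformly for $x\in Q_{R_0}$. The same inequality holds outside
$Q_{R_0}$. Indeed, this region is at positive distance from the support
of $V$, so that $V_j$ decays there faster than any power of $2^{-j}$.
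Taking the supremum, we obtain $\|V_j\|=O(2^{-j(\mu+1/s)})$, as
required.
\end{proof}

\section{The smoothness theorem and extremal controls}

The results of the last two sections can now be combined.

\begin{thm}\label{main}
Let $h:M\to M'$ be a homeomorphism between compact control structures
which preserves $\to$ in both directions, or $\preceq$ in both
directions. Suppose that both structures satisfy {\rm(G)}. Then $h$ is a
$C^1$ diffeomorphism and
\[
Th(C_m)=C'_{h(m)}\qquad\mbox{for all }m\in M.
\]
If moreover one of the structures satisfies {\rm(R)}, then $h$ is a
smooth diffeomorphism. In particular, this is the case if each structure
is as in Proposition \ref{rank} or as in Proposition \ref{finite}.
\end{thm}

\begin{proof}
By Lemma \ref{traj}, $h$ is an order isomorphism. Applying Theorem
\ref{lipschitz} to $h$ and to $h^{-1}$, we see that both maps are
locally Lipschitz. Take an adapted system at a point $m$. For each
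column $V$ of $A$, the components of $\cL V$ are components of the row
vectors $Y_i^l(d\psi_i^l\,A)$. By Lemma \ref{transport}, $V$ and $\cL V$
are locally bounded. Lemma \ref{gain}, with $\beta=0$, shows that near
$m$ the matrix $A$ agrees almost everywhere with a function of class
$C_*^{\beta_0}$, for some $\beta_0>0$. As $dh=A^{-1}$ is bounded, $h$ is
a $C^1$ diffeomorphism. The statement about the cones is part of Lemma
\ref{transport}.

For the second assertion we may suppose, by symmetry, that $M'$
satisfies (R). The map $p\mapsto pA(m)$ is a homeomorphism from $Z_m$
onto $Z'_{h(m)}$, so the covectors $p$ with $pA(m)$ regular are dense in
$Z_m$. Choose a new adapted system at $m$, with all $d\psi_i^l(m)$ in
this set. By continuity, all covectors $d\psi_i^l\,A$ are regular on a
neighborhood $O$ of $m$, on which we may assume that $A$ is locally of
class $C_*^{\beta_0}$. By (\ref{adjoint}), for each column $V$ of $A$,
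the function $\cL V$ is on $O$ a smooth function of $(x,h(x),A(x))$.

Suppose that $A$ is locally of class $C_*^\beta$ on $O$, with $\beta>0$.
Then so are $dh=A^{-1}$, the map $h$, and hence $\cL V$. By Lemma
\ref{gain}, $A$ is locally of class $C_*^{\beta+1/(2s)}$ on $O$. The
gain does not depend on $\beta$. It follows that $A$, and therefore $h$,
is smooth on $O$.
\end{proof}

Conversely, a diffeomorphism which maps the cones $C_m$ onto the cones
$C'_{h(m)}$ clearly preserves $\preceq$. Under (G) and (R), the
topological classification of the orders is thus the same as the smooth
classification of the cone fields.

We finally return to the Maximum Principle. Let $L$ be a smooth cost
function on $U$. The {\em value function} $S(m,n)$ is the infimum of
$\int L(u(t))\,dt$ over all controls taking $m$ to $n$, with
$S(m,n)=+\infty$ if there is none. For $\lambda\in\R$, consider on
$U\times_MT^*M$ the function
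\[
G_\lambda(u,p)=\langle p,\rho(u)\rangle+\lambda L(u).
\]
The definition of a multiplier in \cite{Lang} can be phrased as follows.
A {\em multiplier} of a control $u$ consists of a number $\lambda$ and a
continuous piecewise smooth covector $p(t)$ along $\nu\circ u$, with
$(p(t),\lambda)\ne(0,0)$. It is required that
$G_\lambda(\cdot,p(t))$ attains its maximum, equal to zero, at $u(t)$,
and that the smooth parts of $(u,p)$ are tangent to the kernel of the
canonical two-form pulled back to $\{G_\lambda=0\}$. The control is a
{\em normal} extremal if it has a multiplier with $\lambda<0$, and an
{\em abnormal} extremal if it has one with $\lambda=0$. It is
{\em strictly abnormal} if it is abnormal and not normal.

\begin{cor}
Consider two embedded structures satisfying {\rm(G)}, in each of which
every $\rho(u)$ is an extreme point of $F_{\nu(u)}$.
\begin{enumerate}
\item Every order isomorphism $h$ lifts to a unique diffeomorphism
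$\tilde h:U\to U'$ such that
$Th(\rho(u))=k(u)\,\rho'(\tilde h(u))$ for a smooth function $k>0$.
\item Let $L$ and $L'$ be cost functions, and let $h:M\to M'$ be a
homeomorphism with $S'(h(m),h(n))=S(m,n)$ for all $m,n$. Then $h$ is a
smooth order isomorphism and $L=k\cdot(L'\circ\tilde h)$. Up to
reparameterization, $\tilde h$ maps the normal, the abnormal and the
strictly abnormal extremals onto the extremals of the same kind.
\end{enumerate}
\end{cor}

\begin{proof}
By Lemma \ref{dense} and Theorem \ref{main}, $h$ is smooth and $Th$ maps
the extreme rays of $C_m$ onto those of $C'_{h(m)}$. Put
$k(u)=\langle d\tau',Th(\rho(u))\rangle$. Then $Th(\rho(u))/k(u)$ lies
in $\rho'(U')$. Since $\rho'$ is an embedding, this defines a smooth map
$\tilde h$. Its inverse is obtained in the same way from $h^{-1}$.

In the second case $h$ preserves $\to$ in both directions, because
$m\to n$ if and only if $S(m,n)<+\infty$. So the first part applies. Let
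$\psi$ be an extremal function, and let $\gamma$ be a short integral
curve of $Y_\psi$ from $m$ to $n$. Any trajectory from $m$ to $n$ stays
in the domain of $\psi$ and, by (\ref{calib}), keeps $\psi$ constant.
Its velocity is then $Y_\psi$ almost everywhere, so it coincides with
$\gamma$. As $Y_\psi$ takes its values in $\rho(U)$, the curve $\gamma$
comes from a smooth control $u$. Its image is the only trajectory from
$h(m)$ to $h(n)$, and therefore
\[
\int L(u(t))\,dt=S(m,n)=S'(h(m),h(n))
=\int k(u(t))\,L'(\tilde h(u(t)))\,dt .
\]
Letting $n$ tend to $m$, we obtain $L=k\cdot(L'\circ\tilde h)$ at every
$u\in U_m$ for which $\rho(u)=\partial_pH(p)$ with $p\in Z_m$ regular.
By (R), the closed convex hull of these velocities has the same support
function as $F_m$. Their closure thus contains all extreme points of
$F_m$, and the identity holds on all of $U$.

The map $(u,p)\mapsto(\tilde h(u),p\circ Th^{-1})$ preserves the
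canonical two-forms and pulls $G'_\lambda$ back to $G_\lambda/k$. Since
$k>0$, it carries multipliers to multipliers with the same $\lambda$,
and so does its inverse.
\end{proof}

\begin{rem}\label{examples}
Three examples indicate the role of the hypotheses. First, some rank
condition is needed. If one adjoins a state $w$ with $\dot w=0$ to any
system, then every homeomorphism of the $w$-axis gives an order
isomorphism.

Secondly, the embedding hypothesis in Proposition \ref{rank} cannot be
omitted. On $\R\times\R^2$ consider the systems
\[
\dot x=3t^2(\cos u,\sin u)\qquad\mbox{and}\qquad
\dot x=(\cos u,\sin u).
\]
For both of them $E$ is everywhere bracket generating. The map
$(t,x)\mapsto(t^3,x)$ is an order isomorphism, but its inverse is not
Lipschitz.

Thirdly, for finite families it is not enough that $\cD$ be bracket
generating. On $\R^3$, with $\tau=x+y$, take the two pairs of vector
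fields
\[
\{\partial_x,\ \partial_y+x^3\partial_z\}\qquad\mbox{and}\qquad
\{\partial_x,\ \partial_y+x\,\partial_z\}.
\]
Both are pointwise distinct and everywhere bracket generating. The map
$(x,y,z)\mapsto(x^3,y,z)$ matches their oriented integral curves, and is
therefore an order isomorphism. It is not a diffeomorphism. Here the
facets of $F_m$ are single points, as for every control-affine system
with one input.
\end{rem}

\begin{thebibliography}{99}

\bibitem{Alex} A.D. Alexandrov, A contribution to chronogeometry,
{\em Canad. J. Math.} {\bf 19} (1967), 1119--1128.

\bibitem{AC} J.-P. Aubin and A. Cellina, {\em Differential Inclusions},
Springer, Berlin, 1984.

\bibitem{BCD} H. Bahouri, J.-Y. Chemin and R. Danchin, {\em Fourier
Analysis and Nonlinear Partial Differential Equations}, Springer,
Heidelberg, 2011.

\bibitem{BP} L. Baratchart and J.-B. Pomet, On local linearization of
control systems, {\em J. Dyn. Control Syst.} {\bf 15} (2009), 471--536.

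\bibitem{CL} L. Capogna and E. Le Donne, Smoothness of subRiemannian
isometries, {\em Amer. J. Math.} {\bf 138} (2016), 1439--1454.

\bibitem{CNSW} M. Christ, A. Nagel, E.M. Stein and S. Wainger, Singular
and maximal Radon transforms: analysis and geometry, {\em Ann. of Math.}
{\bf 150} (1999), 489--577.

\bibitem{HKM} S.W. Hawking, A.R. King and P.J. McCarthy, A new topology
for curved space-time which incorporates the causal, differential, and
conformal structures, {\em J. Math. Phys.} {\bf 17} (1976), 174--181.

\bibitem{Hor} L. H\"ormander, Hypoelliptic second order differential
equations, {\em Acta Math.} {\bf 119} (1967), 147--171.

\bibitem{Kre} A.J. Krener, A generalization of Chow's theorem and the
bang-bang theorem to nonlinear control problems, {\em SIAM J. Control}
{\bf 12} (1974), 43--52.

\bibitem{Lang} B. Langerock, Geometric aspects of the Maximum Principle
and lifts over a bundle map, {\em Acta Appl. Math.} {\bf 77} (2003),
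71--104.

\bibitem{Mal} D.B. Malament, The class of continuous timelike curves
determines the topology of spacetime, {\em J. Math. Phys.} {\bf 18}
(1977), 1399--1404.

\bibitem{MS} S.B. Myers and N.E. Steenrod, The group of isometries of a
Riemannian manifold, {\em Ann. of Math.} {\bf 40} (1939), 400--416.

\bibitem{Pont} L.S. Pontryagin, V.G. Boltyanskii, R.V. Gamkrelidze and
E.F. Mishchenko, {\em The Mathematical Theory of Optimal Processes},
Interscience, New York, 1962.

\bibitem{Roth} O.S. Rothaus, Order isomorphisms of cones, {\em Proc.
Amer. Math. Soc.} {\bf 17} (1966), 1284--1288.

\bibitem{Tay} M.E. Taylor, {\em Partial Differential Equations III:
Nonlinear Equations}, Springer, New York, 1996.

\bibitem{Zee} E.C. Zeeman, Causality implies the Lorentz group,
{\em J. Math. Phys.} {\bf 5} (1964), 490--493.

\bibitem{Iso} {\em The full isometry group of a sub-Riemannian
manifold}, preprint, arXiv:2612.41773.

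\end{thebibliography}

\end{document}
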